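\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[top=25mm,bottom=20mm,left=25mm,right=20mm]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\bm{1}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sparse two-sided preconditioning of non-Hermitian H-matrices\\
for classical and quantum linear solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
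Quantum solvers for the Poisson equation can be accelerated by a sparse rectangular
factor of the BPX multilevel preconditioner. We prove that such factors exist without
any symmetry or geometry. Let $A$ be a complex H-matrix of order $n$, that is, a matrix
which a diagonal scaling makes strictly diagonally dominant. There are matrices $S$ and
$T$ with $\Oh(\log^4 n)$ nonzeros per row such that $T^\dagger AS$ has rank $n$ and its
nonzero singular values differ by a factor $\Oh(\log^2 n)$. These bounds do not depend
on the entries of $A$, so they hold for upwind convection--diffusion schemes at every
P\'eclet number. A preconditioner acting on one side only may need $\Omega(n^2)$
nonzeros. If $A$ has $m$ nonzeros and a bound $\kappa$ on the condition number of its
comparison matrix $M$ is given, a randomized algorithm computes $S$ and $T$ in
$m\polylog(n\kappa)$ exact arithmetic operations. It calls no external solver, and it
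yields a nearly linear time solver for complex non-Hermitian H-matrix systems. After a
nearly linear classical setup whose output is stored in a quantum random access memory,
$A^{-1}$ can be block-encoded at polylogarithmic cost with normalization
$\Oh(\nu\log^2 n)$, where $\nu$ is a given upper bound on $\|M^{-1}\|$.
\end{abstract}

\textbf{Keywords}: Linear systems, H-matrices, Multilevel preconditioner,
Convection--diffusion, Block-encoding

\textbf{MSC codes}: 65F08, 65F10, 68Q12, 68W20

\tableofcontents

\section{Introduction}

The cost of a general quantum linear solver is polylogarithmic in the dimension of the
system but polynomial in its condition number \cite{HHL09,GSLW19}. Discretized
differential equations are ill-conditioned, and so preconditioning has long been part of
the subject \cite{CJS13,TAWL21}. A quantum solver asks more of a preconditioner than a
classical iteration does. It needs control of singular values, which clustered
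eigenvalues do not provide, and it needs a block-encoding of the preconditioned matrix
with a small normalization.

Deiml and Peterseim \cite{DP24} met both requirements for finite elements. They write
the BPX preconditioner \cite{BPX90} as $SS^\top$, with $S$ sparse and rectangular, and
encode $S^\top AS$ as a single object. Jin, Liu, Ma and Yu \cite{JLMY25} developed this
idea for finite differences, within a framework that turns convergent stationary
iterations into Hamiltonian simulations. Related work treats heterogeneous coefficients
and domain decomposition \cite{CJKVY26,FNS26,Sur26}. These constructions concern
symmetric diffusion operators. In \cite{DP24,JLMY25}, the analysis rests on nested grids
and on the factorization $A=C^\top C$ through a discrete gradient. No such factorization
exists once convection is present, and it is natural to ask whether a substitute for the
factor $S$ still does.

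This paper studies linear systems
\begin{equation}\label{eq:system}
A\bm x=\bm b,\qquad A\in\mathbb C^{n\times n},
\end{equation}
under a hypothesis on the moduli of the entries alone. The \emph{comparison matrix} $M$
of $A$ has entries $M_{vv}=|A_{vv}|$ and $M_{vw}=-|A_{vw}|$ for $v\ne w$. We call $A$ an
\emph{H-matrix} if $M$ has an entrywise nonnegative inverse, and an \emph{M-matrix} if
in addition $A=M$. Equivalently, the Jacobi iteration for $A$ converges absolutely
\cite{BP94}. The class contains the upwind discretizations of convection--diffusion
equations with Dirichlet data, their shifts by complex numbers with nonnegative real
part, and the matrices $I-P$ of absorbing Markov chains. Up to a permutation of the
rows, it consists of exactly the matrices whose invertibility follows from the moduli of
their entries \cite{CH66}.

Our results are the following. Here $m$ is the number of nonzeros of $A$, and $\kappa$
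is a given upper bound on $\|M\|\|M^{-1}\|$.

\begin{enumerate}
\item \textbf{A sparse preconditioner for every H-matrix.}
There are $S$ and $T$ with $\Oh(\log^4n)$ nonzeros per row such that $N=T^\dagger AS$
has rank $n$ and $\|N\|\|N^+\|=\Oh(\log^2n)$ (Theorem~\ref{thm:exist}). The constants
are absolute. Both factors are needed, since a purely one-sided preconditioner of a
sparse M-matrix may require $\Omega(n^2)$ nonzeros (Theorem~\ref{thm:oneside}).

\item \textbf{Construction and solution in nearly linear time.}
A randomized algorithm finds $S$ and $T$ in $m\polylog(n\kappa)$ arithmetic operations,
and solves \eqref{eq:system} to relative error $\varepsilon$ in
$m\polylog(n\kappa/\varepsilon)$ operations (Theorem~\ref{thm:fast}).

\item \textbf{Quantum inversion at polylogarithmic cost after the setup.}
Suppose that the output of a nearly linear classical setup is held in a quantum random
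access memory (QRAM). Then $N$ and $A^{-1}$ have block-encodings of polylogarithmic
cost. The normalization for $A^{-1}$ is $\Oh(\log^2n)$ times a given bound on
$\|M^{-1}\|$ (Theorem~\ref{thm:BE}). If $A$ is also diagonally dominant by rows and
columns, and the preconditioned data can be prepared as states, a linear quantity of the
solution is estimated with $\varepsilon^{-1}\polylog(n/\varepsilon)$ queries. The error
is $\varepsilon$ times a product of norms of the data and of the primal and adjoint
solutions (Theorem~\ref{thm:quantity}).
\end{enumerate}

The setup reads the whole matrix. The quantum bounds therefore describe the cost of each
further right-hand side or observable, and we claim no quantum speedup for a single
system. The structured circuits of \cite{DP24,JLMY25} need no such setup. The powers of
the logarithms in our running times are large and have not been optimized.

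On the classical side, factored sparse approximate inverses \cite{BT98} and algebraic
multigrid \cite{MS19} are standard tools for nonsymmetric problems. We know of no
singular value bound for them, at nearly linear size, that holds for all M-matrices.
Nearly linear time solvers are known for symmetric diagonally dominant matrices
\cite{ST14}, for Hermitian block diagonally dominant matrices \cite{KLPSS16}, and for
directed Laplacians and real M-matrices \cite{CKP17,CKK18,AJSS19,PS22}. Their
preconditioners are applied through triangular solves or chains with a growing number of
sparse factors. They do not give one explicit sparse matrix with bounded ratio of
singular values, even up to logarithms. We are not aware of an earlier nearly linear time
solver that allows both a lack of Hermitian symmetry and arbitrary complex phases.

The main obstacle is that a non-Hermitian matrix has no energy norm. We measure a trial
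function $\bm\varphi$ by $\|\bm\varphi\|_\infty\|A\bm\varphi\|_1$ instead, and a test
function by the same expression with $A^\dagger$. A Schur test bounds the pairing of any
two families with small overlap. Paired with an expansion of $A^{-1}$ in $A$-harmonic
and $A^\dagger$-harmonic functions, this bound produces one Hilbert norm for the trial
side and another for the test side. We cut the harmonic functions into local pieces and
sample the pieces. The cutting is controlled by a concavity argument and a capacity
estimate, both of which tolerate drift, complex phases and noise. The tolerance to noise
lets a few linear solves produce many pieces at once, so that the preconditioner can
supply the solves needed for its own construction.

Several ingredients have precedents. The closest in technique is the work of Schild, Rao
and Srivastava \cite{SRS18}, who combine vertex elimination with dyadic level sets of
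hitting probabilities to study electrical flows in undirected graphs. Random elimination
orders appear in \cite{KS16}, norms adapted to a nonsymmetric elimination in
\cite{CKK18}, and sampling of rank-one terms in \cite{SS11}. We identify a dominant term
by the bit tests of sparse recovery \cite{CM05}. Continuation along decreasing diagonal
shifts is used in \cite{KLMMS14,AJSS19}, and using a solver to improve its own basis is
the principle of bootstrap multigrid \cite{BBKL11}.

Section~\ref{sec:two} introduces two-sided preconditioned systems.
Section~\ref{sec:multi} constructs the preconditioner, and Section~\ref{sec:fast}
computes it in nearly linear time. Section~\ref{sec:BE} gives the block-encodings and
the complexity of computing a linear quantity. Section~\ref{sec:con} concludes.

Throughout, $n\ge2$ and $V=\{1,\dots,n\}$. Vectors are bold, $f(v)$ is an entry of
$\bm f$, $\bm e_y$ is a coordinate vector and $\one$ is the vector of ones. Moduli and
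the relation $\le$ act entrywise, while $\preceq$ is the semidefinite order. The norm
$\|\cdot\|$ is Euclidean or spectral, $N^+$ is the Moore--Penrose inverse, and $A_{ZZ}$
is the principal submatrix on $Z\subseteq V$. The constants in $\lesssim$, $\Oh$ and
$\polylog$ are absolute, as are $c$ and $C$. ``With high probability'' means with
probability at least $1-n^{-10}$. Classical costs count exact arithmetic operations,
including comparisons and square roots.

\section{Two-sided preconditioned systems}\label{sec:two}

\subsection{A review of H-matrices}

For every matrix $A$ with comparison matrix $M$, the triangle inequality gives the
discrete Kato inequality
\begin{equation}\label{eq:kato}
M|\bm f|\le|A\bm f|.
\end{equation}
If $A$ is an H-matrix, then every $M_{ZZ}$ is invertible and
$0\le M_{ZZ}^{-1}\le(M^{-1})_{ZZ}$, and $0\le(M+tI)^{-1}\le M^{-1}$ for $t\ge0$; see
\cite[Chapter~6]{BP94}. By \eqref{eq:kato}, $A_{ZZ}$ is invertible and
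$|A_{ZZ}^{-1}|\le M_{ZZ}^{-1}$.

We call $A$ \emph{dominant} if its diagonal is positive, $M\one\ge0$ and
$M^\top\one\ge0$. Suppose that $\bm r$ and $\bm l$ are positive vectors with
$M\bm r\ge0$ and $M^\top\bm l\ge0$. For an H-matrix one may take $\bm r=M^{-1}\one$ and
$\bm l=M^{-\top}\one$. If the diagonal unitary $\Theta$ removes the phases of the
diagonal of $A$, then
\begin{equation}\label{eq:scale}
A'=\Theta\diag(\bm l)\,A\diag(\bm r)
\end{equation}
is dominant.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $A$ be an H-matrix and $\bm g$ a real vector. If $A\bm f=0$ and
$M\bm g\ge0$ on $Z$, and $|\bm f|\le\bm g$ outside $Z$, then $|\bm f|\le\bm g$
everywhere.
\item[(ii)] Let $A$ be dominant. If $\bm f$ vanishes outside $\Omega$, then
$\|A\bm f\|_1\le2\sum_{v\in\Omega}|(A\bm f)(v)|$.
\item[(iii)] Let $A$ be dominant and $t>0$. Then $A+tI$ is a dominant H-matrix,
$\|(A+tI)^{-1}\|\le1/t$, and $\|A\bm f\|_1\le2\|(A+tI)\bm f\|_1$.
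\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\bm d=\bm g-|\bm f|$. Then $M\bm d\ge0$ on $Z$ by \eqref{eq:kato}, and
$\bm d\ge0$ outside $Z$. Hence $M_{ZZ}\bm d_Z\ge0$, and so $\bm d_Z\ge0$.

(ii) For $v\notin\Omega$ we have $|(A\bm f)(v)|\le-(M|\bm f|)(v)$. Since
$\one^\top M|\bm f|\ge0$, these terms sum to at most
$\sum_{v\in\Omega}(M|\bm f|)(v)$. Now apply \eqref{eq:kato}.

(iii) Strictly diagonally dominant matrices are H-matrices. Summing \eqref{eq:kato} for
$A+tI$ gives $t\|\bm f\|_1\le\|(A+tI)\bm f\|_1$, which implies the last claim. The same
inequality holds for $A^\dagger$, and $\|X\|^2\le\|X\|_1\|X\|_\infty$ for every $X$.
\end{proof}

\subsection{The preconditioned system and its stationary iteration}

Let $A$ be invertible, and let $S$ and $T$ have $n$ rows and rank $n$. We replace
\eqref{eq:system} by
\[
N\bm z=T^\dagger\bm b,\qquad N=T^\dagger AS,\qquad\bm x=S\bm z .
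\]
The matrices $(SS^\dagger)^{-1/2}S$ and $(TT^\dagger)^{-1/2}T$ have orthonormal rows.
It follows that $N$ has rank $n$ and
\begin{equation}\label{eq:pinv}
A^{-1}=SN^+T^\dagger,\qquad
\|N^+\|=\|(SS^\dagger)^{-1/2}A^{-1}(TT^\dagger)^{-1/2}\|.
\end{equation}

The following quantity takes the place of the energy. The \emph{load} of a matrix $X$
with $n$ rows is
\[
\lambda_A(X)=\max_{v\in V}\sum_{\bm\varphi}|\varphi(v)|\,\|A\bm\varphi\|_1,
\]
where $\bm\varphi$ runs over the columns of $X$.

\begin{lemma}[Schur test]\label{lem:schur}
For invertible $A$, we have $\|Y^\dagger AX\|^2\le\lambda_A(X)\,\lambda_{A^\dagger}(Y)$.
\end{lemma}

\begin{proof}
Let $\bm\varphi$ and $\bm\psi$ run over the nonzero columns of $X$ and $Y$. The number
$|\bm\psi^\dagger A\bm\varphi|$ is bounded both by
$|A^\dagger\bm\psi|^\top|\bm\varphi|$ and by $|\bm\psi|^\top|A\bm\varphi|$. Therefore
\begin{equation}\label{eq:schur}
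\sum_{\bm\varphi}|\bm\psi^\dagger A\bm\varphi|\,
\frac{\|A\bm\varphi\|_1}{\|A^\dagger\bm\psi\|_1}\le\lambda_A(X),
\qquad
\sum_{\bm\psi}|\bm\psi^\dagger A\bm\varphi|\,
\frac{\|A^\dagger\bm\psi\|_1}{\|A\bm\varphi\|_1}\le\lambda_{A^\dagger}(Y).
\end{equation}
The Cauchy--Schwarz inequality with these reciprocal weights gives the claim.
\end{proof}

\begin{definition}
We call $(S,T)$ an \emph{$(s,\Gamma)$-pair} for $A$ if both matrices have rank $n$ and
at most $s$ nonzeros per row, and
\[
\lambda_A(S)\le s,\qquad\lambda_{A^\dagger}(T)\le s,\qquad\|N^+\|\le\Gamma/s .
\]
\end{definition}

By Lemma~\ref{lem:schur}, the nonzero singular values of $N/s$ then lie in
$[1/\Gamma,1]$. Also $(T,S)$ is an $(s,\Gamma)$-pair for $A^\dagger$.

\begin{lemma}\label{lem:iter}
Given an $(s,\Gamma)$-pair, let $\bm z_0=0$ and
$\bm z_{i+1}=\bm z_i+s^{-2}N^\dagger(T^\dagger\bm b-N\bm z_i)$. Each step costs
$\Oh(m+ns)$ operations, and
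\[
\|S\bm z_i-A^{-1}\bm b\|\le\sqrt n\,\Gamma\,(1-\Gamma^{-2})^i\,\|A^{-1}\|\|\bm b\|.
\]
\end{lemma}

\begin{proof}
The error $\bm z_i-N^+T^\dagger\bm b$ lies in the range of $N^\dagger$, where the
iteration contracts by $1-\Gamma^{-2}$. Since
$\|\bm\varphi\|_1\le\|A^{-1}\|_1\|A\bm\varphi\|_1$, the absolute row sums of
$SS^\dagger$ are at most $s\|A^{-1}\|_1$. Thus $\|S\|^2\le s\sqrt n\|A^{-1}\|$, and the
same holds for $T$. Now use \eqref{eq:pinv}.
\end{proof}

\begin{remark}
In the variable $\bm x$, this is the stationary iteration with iterator
$B=s^{-2}SS^\dagger A^\dagger TT^\dagger$. Its continuous version
$\dot{\bm z}=-N^\dagger N\bm z+N^\dagger T^\dagger\bm b$ has a Hermitian semidefinite
generator. This is the form to which \cite{JLMY25} applies Schr\"odingerization.
\end{remark}

\subsection{Limitation of one-sided preconditioning}

One could try to precondition from the left only, as in \cite{CJS13}. This fails even
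for sparse triangular M-matrices, and even if the preconditioner is rectangular.

\begin{theorem}\label{thm:oneside}
For every integer $k\ge1$ and every $\Gamma\ge1$ there is a triangular M-matrix $A$ of
order $n=\Theta(k)$, with $\Oh(k)$ nonzeros, that has the following property. If $BA$
has rank $n$ and $\|BA\|\|(BA)^+\|\le\Gamma$, then $B$ has at least $k^2$ nonzeros.
\end{theorem}

\begin{proof}
Superconcentrators of linear size \cite{Val76} give an acyclic graph with $\Oh(k)$
vertices and edges, $2k$ inputs and $k$ outputs, in which any $k$ inputs are joined to
the outputs by vertex-disjoint paths. Let $P_{wv}$ be the weight of the edge from $v$ to
$w$. Put $G=(I-P)^{-1}$, and let $G_0$ consist of the $k$ output rows of $G$. By
Lindstr\"om's lemma \cite{Lin73}, the minor of $G_0$ on any $k$ inputs is a signed sum,
over such systems of paths, of distinct monomials in the weights. Choose positive weights
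for which all these minors are nonzero.

A nonzero vector in the row space of $G_0$ then has more than $k$ nonzeros. Let $\Pi$ be
the orthogonal projector onto $\ker G_0$. By compactness, there is $\sigma>0$ such that
$\|\bm f^\dagger\Pi\|\ge\sigma\|\bm f\|$ whenever $\bm f$ has at most $k$ nonzeros.

Let $D$ be diagonal, equal to $1$ at the outputs and to $\delta>0$ elsewhere, and put
$A=(I-P)D^{-1}$. After rescaling $B$, we have
$\|DG\bm x\|\le\|B\bm x\|\le\Gamma\|DG\bm x\|$ for all $\bm x$. Let $B_0$ consist of the
rows of $B$ with at most $k$ nonzeros. In the Frobenius norm,
\[
\sigma\|B_0\|_F\le\|B\Pi\|_F\le\Gamma\|DG\Pi\|_F\le\Gamma\delta\|G\|_F .
\]
If $B$ has fewer than $k$ other rows, these rows annihilate some unit vector
$\bm x\perp\ker G_0$. Then $\|B_0\bm x\|=\|B\bm x\|\ge\|G_0\bm x\|\ge1/\|G_0^+\|$. This
is impossible when $\delta$ is small enough.
\end{proof}

Transposition gives the same statement for right preconditioners. The theorem does not
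address a sparse factor on one side combined with a diagonal factor on the other.

\section{Multilevel preconditioning for H-matrices}\label{sec:multi}

Until Theorem~\ref{thm:exist}, $A$ is a dominant H-matrix. So is $A^\dagger$, and a
tilde marks the objects built from it.

\subsection{Algebraic levels}

A \emph{level} consists of a set $U\subseteq V$ and, for each $y\in U$, a basis function
$\bm h_y$, a majorant $\bm p_y$ and a weight $a_y$. We use two kinds.

\begin{itemize}
\item The \emph{coarse level} of a nonempty set $U$. The vectors $\bm h_y$ and $\bm p_y$
agree with $\bm e_y$ on $U$, and $A\bm h_y=M\bm p_y=0$ on $U^c=V\setminus U$. We set
\[
c_y=(A\bm h_y)(y),\qquad\gamma_y=(M\bm p_y)(y),\qquad a_y=|c_y| .
\]
\item The \emph{shift level} of a number $t>0$. Here $U=V$ and
\[
\bm h_y=t(A+tI)^{-1}\bm e_y,\qquad\bm p_y=t(M+tI)^{-1}\bm e_y,\qquad a_y=t .
\]
\end{itemize}
Coarse levels give bounds that do not depend on the entries of $A$. Shift levels are
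used to start the computation.

\begin{lemma}\label{lem:level}
Every level satisfies
\begin{equation}\label{eq:level}
|\bm h_y|\le\bm p_y,\qquad\sum_{y\in U}\bm p_y\le\one,\qquad\|A\bm h_y\|_1\le2a_y .
\end{equation}
A coarse level also satisfies $\|M^{-1}\|^{-1}\le\gamma_y\le a_y$.
\end{lemma}

\begin{proof}
For a coarse level, apply Lemma~\ref{lem:basic}(i) on $U^c$, first to $\bm h_y$ and
$\bm p_y$, and then, with $M$ in place of $A$, to $\sum_y\bm p_y$ and $\one$. The third
bound is Lemma~\ref{lem:basic}(ii) on the set $Z=U^c\cup\{y\}$. Since
$p_y(y)=h_y(y)=1$, we have $\gamma_y\le(M|\bm h_y|)(y)\le a_y$ and
$\gamma_y(M_{ZZ}^{-1})_{yy}=1$.

For a shift level, the three bounds follow from $|(A+tI)^{-1}|\le(M+tI)^{-1}$, from
$(M+tI)\one\ge t\one$, and from Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Trial and test norms}

Given a probability distribution on finitely many levels, define
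\[
W=\E\sum_{y\in U}\frac{\bm h_y\bm h_y^\dagger}{a_y},\qquad
\widetilde W=\E\sum_{y\in U}\frac{\tilde{\bm h}_y\tilde{\bm h}_y^\dagger}{\tilde a_y}.
\]
These are dense analogues of the BPX preconditioner for $A$ and for $A^\dagger$.

\begin{lemma}\label{lem:expand}
In each of the following two cases, $W$ and $\widetilde W$ are positive definite and
\begin{equation}\label{eq:L}
\|W^{-1/2}A^{-1}\widetilde W^{-1/2}\|\le L .
\end{equation}
\begin{enumerate}
\item[(i)] $L=\sum_{k=1}^n1/k$. We take the coarse level of a uniformly random set of
size $k$, where $k\in\{1,\dots,n\}$ has probability $1/(kL)$.
\item[(ii)] $\|A\|\le2$ and $\|A^{-1}\|\le2^k$ for an integer $k\ge0$, and $L=5(k+1)$.
We take the shift level of $t_i=2^{-i}$, where $i$ is uniform in $\{0,\dots,k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both conclusions follow from the inequality
\begin{equation}\label{eq:bilinear}
|\bm f^\dagger A^{-1}\bm g|\le
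L\,(\bm f^\dagger W\bm f)^{1/2}(\bm g^\dagger\widetilde W\bm g)^{1/2}
\qquad\text{for all }\bm f,\bm g .
\end{equation}

(i) Let $G_Z$ be $A_{ZZ}^{-1}$ extended by zeros, with $G_\emptyset=0$. For $y\in U$ and
$Z=U^c\cup\{y\}$, the number $c_y$ is the Schur complement of $A_{ZZ}$ onto $y$. Hence
$\tilde a_y=a_y$, and block inversion gives
\[
G_Z-G_{U^c}=\bm h_y\tilde{\bm h}_y^\dagger/c_y .
\]
Order $V$ as $y_1,\dots,y_n$, take $U=\{y_1,\dots,y_k\}$ and $y=y_k$, and sum over $k$.
The left sides telescope to $A^{-1}$. In a uniformly random order, $U$ is a uniform set
of size $k$ and $y_k$ is uniform in $U$. Averaging gives
\[
A^{-1}=L\,\E\sum_{y\in U}\bm h_y\tilde{\bm h}_y^\dagger/c_y ,
\]
and \eqref{eq:bilinear} follows from the Cauchy--Schwarz inequality.

(ii) Put $A_i=A+t_iI$ and $H_i=t_iA_i^{-1}$. Then $A_0^{-1}=H_0A_0H_0$, and
\[
A_i^{-1}-A_{i-1}^{-1}=t_i^{-1}H_i(I-t_iA_{i-1}^{-1})H_i,\qquad
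A^{-1}-A_k^{-1}=t_k^{-1}H_k(I+t_kA^{-1})H_k .
\]
The three middle factors have norms at most $3$, $3/2$ and $2$. Thus
$A^{-1}=\sum_{i=0}^kt_i^{-1}H_iX_iH_i$ with $\|X_i\|\le5$. Since
$(k+1)W=\sum_it_i^{-1}H_iH_i^\dagger$ and
$(k+1)\widetilde W=\sum_it_i^{-1}H_i^\dagger H_i$, the Cauchy--Schwarz inequality again
gives \eqref{eq:bilinear}.
\end{proof}

We fix one of these two distributions. The next lemma uses the test functions to control
an arbitrary family of trial functions.

\begin{lemma}\label{lem:dual}
Every matrix $X$ with $n$ rows satisfies $XX^\dagger\preceq2L^2\lambda_A(X)\,W$.
\end{lemma}

\begin{proof}
Let $Y$ have the columns $(\Pr[\text{level}]/\tilde a_y)^{1/2}\tilde{\bm h}_y$, for all
levels and all $y$. Then $YY^\dagger=\widetilde W$, and $\lambda_{A^\dagger}(Y)\le2$ by
\eqref{eq:level}. By \eqref{eq:L} and Lemma~\ref{lem:schur},
\[
\|W^{-1/2}X\|\le L\,\|\widetilde W^{1/2}AX\|=L\,\|Y^\dagger AX\|
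\le L\sqrt{2\lambda_A(X)} .\qedhere
\]
\end{proof}

\subsection{Localization of the basis functions}

Fix a nonincreasing, piecewise polynomial $C^2$ function $\beta$ that equals $1$ on
$(-\infty,1]$ and $0$ on $[2,\infty)$. Define
\[
F(u,q,g)=\bigl(\beta(u)-\beta(2u)\bigr)\,\beta(16q)\,g,
\qquad u,q\in\mathbb R,\quad g\in\mathbb C .
\]
It vanishes unless $1/2<u<2$ and $q<1/8$. We apply it to vectors entrywise.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $|\bm g|\le\bm u$, $\bm q\ge0$ and $\bm f=F(\bm u,\bm q,\bm g)$. There is a vector
$\bm\omega$ with $0\le\bm\omega\le C\one$ such that
\[
|A\bm f|\le M\bm\omega+C\bigl(|M\bm u|+|M\bm q|+|A\bm g|\bigr).
\]
\end{lemma}

\begin{proof}
On the convex cone $\mathcal K=\{(u,q,g):|g|\le u,\ q\ge0\}\subset\mathbb R^4$, define
\[
\Psi(u,q,g)=2-e^{-q}-\frac1{2\pi}\int_0^{2\pi}
e^{-u-\re(e^{\mathrm i\phi}g)}\,\mathrm d\phi .
\]
On $\mathcal K$, this function takes values in $[0,2]$ and has a bounded gradient. It
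vanishes at $0$ and does not depend on the phase of $g$. Its second derivative in the
direction $(u',q',g')$ is
\[
-e^{-q}q'^2-\frac1{2\pi}\int_0^{2\pi}e^{-u-\re(e^{\mathrm i\phi}g)}
\bigl(u'+\re(e^{\mathrm i\phi}g')\bigr)^2\,\mathrm d\phi .
\]
This is never positive. On the compact set $\mathcal K\cap\{u\le2,\ q\le1/8\}$ it is at
most $-e^{-4}(q'^2+u'^2+|g'|^2/2)$, and $F$ vanishes on the rest of $\mathcal K$. Hence
there is an absolute constant $C_0$ such that, for every complex $\zeta$ with
$|\zeta|=1$, the function $\Psi_\zeta=C_0\Psi-\re(\zeta F)$ is concave on $\mathcal K$
with gradient bounded by $C$. Put $\bm\omega=C_0\Psi(\bm u,\bm q,\bm g)$.

Fix $v$. For $w\ne v$, write $A_{vw}=-\alpha_w\tau_w$ with $\alpha_w\ge0$ and
$|\tau_w|=1$. Put $X=(u(v),q(v),g(v))$ and $X_w=(u(w),q(w),\tau_wg(w))$. Add an index
$\partial$ with $\alpha_\partial=(M\one)(v)\ge0$ and $X_\partial=0$. All these points lie
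in $\mathcal K$, and
\[
\sum_w\alpha_w(X-X_w)=\bigl((M\bm u)(v),(M\bm q)(v),(A\bm g)(v)\bigr).
\]
Since $F$ is linear in $g$ and $\Psi$ ignores the phase of $g$, concavity gives
\[
(M\bm\omega)(v)-\re\bigl(\zeta(A\bm f)(v)\bigr)
=\sum_w\alpha_w\bigl(\Psi_\zeta(X)-\Psi_\zeta(X_w)\bigr)
\ge\nabla\Psi_\zeta(X)\cdot\sum_w\alpha_w(X-X_w).
\]
It remains to choose $\zeta$ with $\zeta(A\bm f)(v)=|(A\bm f)(v)|$.
\end{proof}

Fix a level and a threshold $\theta\in(0,1]$. The piece of $\bm h_y$ at height $\theta$
is
\[
\bm h_{y,\theta}=\theta F(\bm p_y/\theta,0,\bm h_y/\theta).
\]
These pieces telescope. Since $|\bm h_y|\le\bm p_y\le\one$,
\begin{equation}\label{eq:tail}
\Bigl|h_y(v)-\sum_{j=0}^{J-1}h_{y,2^{-j}}(v)\Bigr|
=\beta\bigl(2^Jp_y(v)\bigr)\,|h_y(v)|\le2^{1-J}.
\end{equation}

One linear solve per piece would be too expensive, so we compute the pieces of a whole
set $R\subseteq U$ together. Give the indices $z\in V$ distinct binary labels
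$z_1\cdots z_\ell$, where $\ell=\lceil\log_2n\rceil$. Put
\begin{equation}\label{eq:sketch}
\bm g=\sum_{z\in R}\bm h_z,\qquad
\bm u_{i,b}=\sum_{z\in R,\ z_i=b}\bm p_z\qquad(1\le i\le\ell,\ b\in\{0,1\}).
\end{equation}
Each of these $2\ell+1$ vectors is obtained from one linear system. Its matrix is
$A_{U^cU^c}$ or $M_{U^cU^c}$ for a coarse level, and $A+tI$ or $M+tI$ for a shift level.
For $y\in R$, define
\begin{equation}\label{eq:phi}
\bm u=\bm u_{1,0}+\bm u_{1,1},\qquad\bm q_y=\sum_{i=1}^\ell\bm u_{i,1-y_i},\qquad
\bm\varphi_y=\theta F(\bm u/\theta,\bm q_y/\theta,\bm g/\theta).
\end{equation}
The coefficient of $\bm p_z$ in $\bm q_y$ is the Hamming distance between the labels of
$y$ and $z$. It is $0$ for $z=y$, and lies in $[1,\ell]$ for the other $z\in R$. So
$\bm q_y$ bounds the contribution of these other indices:
\begin{equation}\label{eq:noise}
|\bm g-\bm h_y|\le\bm u-\bm p_y\le\bm q_y .
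\end{equation}

\begin{lemma}\label{lem:local}
Let $0<\eta\le1$. Suppose that \eqref{eq:phi} is evaluated from approximations of the
vectors \eqref{eq:sketch}, real in the case of $\bm u_{i,b}$, with entrywise errors at
most
\begin{equation}\label{eq:xi}
\xi=\frac1{64\ell}\min\Bigl\{\eta\theta,\ \frac{\min_ya_y}{n\|A\|_1}\Bigr\}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $R$, the vectors $\bm\varphi_y$, $y\in R$, have disjoint supports
and can all be evaluated in $\Oh(n\ell)$ operations. Moreover
$\|\bm\varphi_y\|_\infty\le3\theta$, and $\bm\varphi_y$ vanishes outside
$\Omega=\{v:p_y(v)\ge\theta/4\}$.
\item[(ii)] Let $R$ contain a fixed $y$, and each other element of $U$ independently
with probability $\eta\theta/(\ell+2)$. Then
\[
\|\E\bm\varphi_y-\bm h_{y,\theta}\|_\infty\lesssim\eta\theta,\qquad
\E\|A\bm\varphi_y\|_1\lesssim a_y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
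\textbf{Step 1: Supports.}
The errors in $\bm u$, $\bm q_y$ and $\bm g$ are at most $\theta/32$. If
$\varphi_y(v)\ne0$, the exact values therefore satisfy
$15\theta/32<u(v)<65\theta/32$ and $q_y(v)<5\theta/32$. Hence
$|\varphi_y(v)|\le3\theta$, and $p_y(v)>10\theta/32$ by \eqref{eq:noise}. For each $i$,
we also have $u_{i,y_i}(v)>10\theta/32$ and $u_{i,1-y_i}(v)<5\theta/32$. Thus the label
of $y$ is recovered by comparing the computed values of $u_{i,0}(v)$ and $u_{i,1}(v)$.
This identifies the only candidate $y$ at each $v$, and proves (i).

\textbf{Step 2: The mean.}
The function $F$ is Lipschitz on the set of points within distance $1$ of $\mathcal K$.
The errors \eqref{eq:xi} therefore change $\bm\varphi_y$ by $\Oh(\eta\theta)$ in the
maximum norm, and $A\bm\varphi_y$ by $\Oh(a_y)$ in the $1$-norm. We may thus assume from
now on that there are no errors. By \eqref{eq:noise},
$|\bm\varphi_y-\bm h_{y,\theta}|\lesssim\bm q_y$. By \eqref{eq:level},
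$\E\bm q_y\le\eta\theta\one$. This gives the first bound in (ii).

\textbf{Step 3: A capacity estimate.}
For a coarse level, put $\hat A=A$, $\hat M=M$ and $Z=U^c\cup\{y\}$. For a shift level,
put $\hat A=A+tI$, $\hat M=M+tI$ and $Z=V$. In both cases $\bm p_y$ vanishes outside
$Z$, so $\Omega\subseteq Z$. On $Z$, the vector $\hat M\bm p_y$ equals $\bm e_y$ times a
number in $(0,a_y]$.

Let $\bm\chi$ equal $1$ on $\Omega$ and $0$ outside $Z$, with $\hat M^\top\bm\chi=0$ on
$Z\setminus\Omega$. Then $\bm\chi\ge0$, and $\bm\chi\le\one$ by
Lemma~\ref{lem:basic}(i). Consequently $\bm\mu=\hat M^\top\bm\chi$ is nonnegative on
$\Omega$, zero on $Z\setminus\Omega$ and nonpositive outside $Z$. Writing $\mu(\Omega)$
for its sum over $\Omega$, we get
\begin{equation}\label{eq:cap}
\frac\theta4\,\mu(\Omega)\le\bm\mu^\top\bm p_y=\bm\chi^\top\hat M\bm p_y\le a_y .
\end{equation}
Apply Lemma~\ref{lem:chain} to $\hat A$ and $\bm\varphi_y/\theta$, and take the inner
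product with $\bm\chi$. We have
$\bm\chi^\top\hat M\bm\omega=\bm\mu^\top\bm\omega\le C\mu(\Omega)$. Together with
\eqref{eq:cap} and Lemma~\ref{lem:basic}(ii),(iii), this gives
\begin{equation}\label{eq:source}
\|A\bm\varphi_y\|_1\le4\,\bm\chi^\top|\hat A\bm\varphi_y|
\lesssim a_y+\bm\chi^\top\bm\varrho,\qquad
\bm\varrho=|\hat M\bm u|+|\hat M\bm q_y|+|\hat A\bm g| .
\end{equation}

\textbf{Step 4: The source term.}
For a coarse level, $\bm\varrho$ vanishes on $Z\setminus\{y\}$, so
$\bm\chi^\top\bm\varrho\le\varrho(y)$. For $z\in U\setminus\{y\}$, put
$k_z=\sum_{w\ne y}|A_{yw}|\,p_z(w)$. Then $|(M\bm p_z)(y)|=k_z$ and
$|(A\bm h_z)(y)|\le k_z$. By \eqref{eq:level} and row dominance,
\[
\sum_{z\ne y}k_z\le\sum_{w\ne y}|A_{yw}|\bigl(1-p_y(w)\bigr)\le\gamma_y\le a_y .
\]
Since $\varrho(y)\le2a_y+(\ell+2)\sum_{z\in R\setminus\{y\}}k_z$, we obtain
$\E\,\bm\chi^\top\bm\varrho\le3a_y$.

For a shift level, $\bm\varrho$ vanishes outside $R$, with $\varrho(y)=2t$ and
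$\varrho(z)\le(\ell+2)t$ for all $z$. By \eqref{eq:cap},
$t\|\bm\chi\|_1\le\bm\chi^\top\hat M\one=\mu(\Omega)\le4t/\theta$. Therefore
$\E\,\bm\chi^\top\bm\varrho\le2t+\eta\theta t\|\bm\chi\|_1\le6a_y$.

In both cases \eqref{eq:source} gives the second bound in (ii).
\end{proof}

\subsection{The sparse preconditioner}

We choose a small constant $c_1$, and then large constants $C_1$ and $C_2$. For an
integer $J\ge C_1\log(nL)$, put
\[
\eta=\frac{c_1}{JL^2},\qquad\rho=\frac\eta{\ell+2},\qquad
K=\Bigl\lceil\frac{C_2J^3L^2}{\rho}\Bigr\rceil .
\]
The constant $C_1$ is taken so large that $n2^{-J}\le\eta$.

\begin{algorithm}[H]
\caption{Construction of the factor $S$}\label{alg:S}
\begin{algorithmic}
\State Perform $K$ independent rounds of the following steps.
\State 1. Draw a level. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and put
$\theta=2^{-j}$.
\State 2. Put each element of $U$ into $R$ independently with probability $\rho\theta$.
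\State 3. Compute the vectors \eqref{eq:sketch} to accuracy \eqref{eq:xi}, and evaluate
\eqref{eq:phi}.
\State 4. For each nonzero $\bm\varphi_y$, append the column
$\hat{\bm\varphi}_y=\bm\varphi_y/(\|\bm\varphi_y\|_\infty\|A\bm\varphi_y\|_1)^{1/2}$.
\end{algorithmic}
\end{algorithm}

The factor $T$ is the output of the same algorithm for $A^\dagger$. The supports within
a round are disjoint, so a round costs $\Oh(m+n\ell)$ operations in addition to its
$2\ell+1$ linear solves.

\begin{theorem}\label{thm:sample}
In either case of Lemma~\ref{lem:expand}, with probability at least $1-2^{-J}$, the
output $(S,T)$ is an $(s,\Gamma)$-pair for the dominant H-matrix $A$, with
$s=\Oh(J^2L^2)$ and $\Gamma=\Oh(JL)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The mean pieces capture $W$.}
Let $\bm f_{y,j}$ be the expectation of $\bm\varphi_y$ given the level, given $j$, and
given $y\in R$. Put $\bm d_y=\bm h_y-\sum_{j<J}\bm f_{y,j}$. Both $\bm f_{y,j}$ and
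$\bm h_{y,2^{-j}}$ vanish at $v$ unless $2^{-j}\le4p_y(v)$, and
\begin{equation}\label{eq:geom}
\sum_{j:\ 2^{-j}\le4p_y(v)}2^{-j}\le8p_y(v).
\end{equation}
Lemma~\ref{lem:local}, \eqref{eq:level} and \eqref{eq:tail} therefore give
\[
|d_y(v)|\lesssim2^{-J}+\eta\,p_y(v),\qquad\|A\bm d_y\|_1\lesssim Ja_y .
\]
The matrix with columns $(\Pr[\text{level}]/a_y)^{1/2}\bm d_y$ thus has load
$\lesssim J(n2^{-J}+\eta)\le2c_1/L^2$. If $c_1$ is small enough, Lemma~\ref{lem:dual}
gives $\E\sum_y\bm d_y\bm d_y^\dagger/a_y\preceq W/4$. Since
$\bm h_y\bm h_y^\dagger\preceq
2J\sum_j\bm f_{y,j}\bm f_{y,j}^\dagger+2\bm d_y\bm d_y^\dagger$, it follows that
\begin{equation}\label{eq:capture}
\E\sum_{y\in U}\sum_{j<J}\frac{\bm f_{y,j}\bm f_{y,j}^\dagger}{a_y}\succeq\frac W{4J}.
\end{equation}

\textbf{Step 2: One round.}
Let $\Phi$ consist of the columns added in one round. They have disjoint supports, so
$\lambda_A(\Phi)\le1$. By Lemma~\ref{lem:dual},
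\begin{equation}\label{eq:upper}
\Phi\Phi^\dagger\preceq2L^2W .
\end{equation}
Let $\E'$ be the conditional expectation used in Step~1, and set
$\hat{\bm\varphi}_y=0$ if $\bm\varphi_y=0$. For every $\bm x$, the Cauchy--Schwarz
inequality and Lemma~\ref{lem:local} give
\[
|\bm x^\dagger\bm f_{y,j}|^2
\le\E'\bigl[\|\bm\varphi_y\|_\infty\|A\bm\varphi_y\|_1\bigr]\;
\E'|\bm x^\dagger\hat{\bm\varphi}_y|^2
\lesssim2^{-j}a_y\,\E'|\bm x^\dagger\hat{\bm\varphi}_y|^2 .
\]
Given the level, the probability of drawing $j$ and putting $y$ into $R$ is
$\rho2^{-j}/J$. Hence \eqref{eq:capture} implies
\begin{equation}\label{eq:mean}
\E\,\Phi\Phi^\dagger\succeq\frac{c\rho}{J^2}\,W .
\end{equation}
A round adds at most one nonzero to row $v$. By \eqref{eq:geom} and \eqref{eq:level}, it
does so with probability at most $8\rho/J$.

\textbf{Step 3: Concentration.}
We use the matrix Chernoff bound \cite[Theorem~1.1]{Tro12}. It says that if $Y_i$ are
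independent matrices of order $n$ with $0\preceq Y_i\preceq\Lambda I$ and
$\sum_i\E Y_i\succeq\mu I$, then $\sum_iY_i\succeq(\mu/2)I$ except with probability
$ne^{-\mu/(8\Lambda)}$.

Put $\sigma=K\rho/J$, so that $C_2J^2L^2\le\sigma\le C_2J^2L^2+1$. Apply the bound to
the $K$ matrices $W^{-1/2}\Phi\Phi^\dagger W^{-1/2}$. By \eqref{eq:upper} and
\eqref{eq:mean}, we may take $\Lambda=2L^2$ and $\mu=c\sigma/J$. Thus
\[
SS^\dagger\succeq\frac{c\sigma}{2J}\,W
\]
except with probability $ne^{-cC_2J/16}$. By the scalar Chernoff bound, every row of $S$
has at most $s=16\sigma$ nonzeros, except with probability $ne^{-8\sigma/3}$. In that
case $\lambda_A(S)\le s$, by the normalization of the columns.

The same statements hold for $T$ and $\widetilde W$. For large $C_2$, the total failure
probability is at most $2^{-J}$. Finally, \eqref{eq:pinv} and \eqref{eq:L} give
$\|N^+\|\le2JL/(c\sigma)=\Oh(JL)/s$.
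\end{proof}

\begin{theorem}\label{thm:exist}
For every H-matrix $A\in\mathbb C^{n\times n}$ there are matrices $S$ and $T$, with $n$
rows and $\Oh(\log^4n)$ nonzeros per row, such that $N=T^\dagger AS$ has rank $n$,
\[
A^{-1}=SN^+T^\dagger\qquad\text{and}\qquad\|N\|\,\|N^+\|=\Oh(\log^2n).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sample} to the matrix $A'$ of \eqref{eq:scale}, with coarse
levels, $L\le1+\log n$ and $J=\Theta(\log n)$. If $(S',T')$ is the resulting pair, put
\begin{equation}\label{eq:unscale}
S=\diag(\bm r)S',\qquad T=\diag(\bm l)\Theta^\dagger T' .
\end{equation}
Then $T^\dagger AS=T'^\dagger A'S'$.
\end{proof}

\begin{remark}\label{rem:pde}
Consider $-\nabla\cdot(a\nabla u)+\nabla\cdot(\bm wu)+\sigma u=f$ with Dirichlet data,
$a>0$ and $\re\sigma\ge0$, on a finite subset of a $d$-dimensional grid of width $h$.
Let $k_{vv'}=k_{v'v}>0$ be the diffusive coupling of neighboring nodes, and let
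$w_{vv'}=-w_{v'v}$ be the convective flux from $v$ to $v'$. The conservative upwind
scheme has
\[
A_{vv'}=-k_{vv'}-\max(w_{v'v},0),\qquad
A_{vv}=h^d\sigma_v+\sum_{v'}\bigl(k_{vv'}+\max(w_{vv'},0)\bigr),
\]
where the sum includes boundary nodes. This matrix is diagonally dominant by columns,
strictly so next to the boundary, and irreducible on each connected component. It is
therefore an H-matrix. So Theorem~\ref{thm:exist} holds uniformly in the P\'eclet
number, the flow pattern, the contrast of $a$ and the shape of the domain. If the fluxes
are divergence-free, the matrix is also diagonally dominant by rows.
\end{remark}

\section{Implementation in nearly linear time}\label{sec:fast}

Algorithm~\ref{alg:S} requires linear solves with matrices of the same kind as $A$. We
now remove this circularity.

A \emph{solver} for a matrix $X$ is a deterministic procedure which, given $\bm b$ and
$\varepsilon\in(0,1/2)$, returns $X^{-1}\bm b$ and $(X^\dagger)^{-1}\bm b$ with relative
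error $\varepsilon$ in $m\polylog(n\kappa/\varepsilon)$ operations. After normalization,
all matrices to be inverted below, and their inverses, have norm $(n\kappa)^{\Oh(1)}$.
Passing between absolute and relative errors, or between the $1$-, $2$- and maximum
norms, therefore does not affect this bound.

Given a solver for $X+tI$, we treat $X+t'I$ and its adjoint by the iteration
\begin{equation}\label{eq:shift}
\bm x^{\rm new}=(X+tI)^{-1}\bigl(\bm b+(t-t')\bm x^{\rm old}\bigr)
\end{equation}
and its analogue for $X^\dagger$. Suppose that it contracts by $1/2$ in a norm within a
factor $(n\kappa)^{\Oh(1)}$ of the Euclidean norm. The errors of the inner solves then
add up as a geometric series. So $\Oh(\log(n\kappa/\varepsilon))$ calls, each of
accuracy $\varepsilon(n\kappa)^{-\Oh(1)}$, are enough.

\subsection{Dominant matrices}

\begin{lemma}\label{lem:solver}
Let $A$ be an invertible dominant matrix with $m$ nonzeros, and let
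$\kappa\ge\|A\|\|A^{-1}\|$ be given. For any fixed $p$, a solver for $A$ can be built in
$m\polylog(n\kappa)$ operations, with failure probability at most $(n\kappa)^{-p}$. The
implied constants may depend on $p$.
\end{lemma}

\begin{proof}
Normalize the largest diagonal entry to $1/2$. Then $\|A\|\le1$, $\|M\|\le1$ and
$\|A^{-1}\|\le2\kappa$. Put $A_k=A+2^{-k}I$ and $M_k=M+2^{-k}I$, for
$-1\le k\le k_*=\lceil\log_2(8\kappa)\rceil$. These are dominant H-matrices. We build
solvers for them in order of increasing $k$. For $k=-1$, the Jacobi iteration is a
solver.

Let $k\ge0$. By Lemma~\ref{lem:basic}(iii), $A_k$ and $M_k$ satisfy the hypothesis of
Lemma~\ref{lem:expand}(ii). Run Algorithm~\ref{alg:S} for both matrices and their
adjoints, with shift levels and with $J$ a large constant multiple of $\log(n\kappa)$.
This requires $\polylog(n\kappa)$ solves, to accuracy $(n\kappa)^{-\Oh(1)}$, with the
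matrices
\[
A+(2^{-k}+2^{-i})I,\qquad M+(2^{-k}+2^{-i})I,\qquad0\le i\le k,
\]
and their adjoints. The shift $t'=2^{-k}+2^{-i}$ lies between $t/2$ and $t=2^{-(i-1)}$.
By Lemma~\ref{lem:basic}(iii), the iteration \eqref{eq:shift} contracts by $1/2$. So the
solvers for $A_{i-1}$ and $M_{i-1}$, which are already built, provide all these solves.

Theorem~\ref{thm:sample} now gives pairs for $A_k$ and $M_k$ with
$s=\Oh(\log^4(n\kappa))$ and $\Gamma=\Oh(\log^2(n\kappa))$. Lemma~\ref{lem:iter} turns
them into solvers. These new solvers only multiply by explicit sparse matrices, and never
call an earlier solver. Their cost is thus bounded uniformly in $k$, and the costs of the
stages add rather than multiply.

Finally, $2^{-k_*}\|A^{-1}\|\le1/4$ implies $2^{-k_*}\|A_{k_*}^{-1}\|\le1/3$. Hence
\eqref{eq:shift} with $t'=0$ is a solver for $A$. The total failure probability is at
most $2(k_*+1)2^{-J}$.
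\end{proof}

\subsection{General H-matrices}

It remains to compute the scaling \eqref{eq:scale}. Step~1 below is the continuation
argument of \cite{AJSS19}, included for completeness.

\begin{theorem}\label{thm:fast}
Let $A\in\mathbb C^{n\times n}$ be an H-matrix with $m$ nonzeros, and let
$\kappa\ge\|M\|\|M^{-1}\|$ be given. With high probability, a randomized algorithm using
$m\polylog(n\kappa)$ operations computes
\begin{enumerate}
\item[(i)] a solver, which solves \eqref{eq:system} to relative error $\varepsilon$ in
$m\polylog(n\kappa/\varepsilon)$ operations for every $\bm b$ and $\varepsilon$;
\item[(ii)] matrices $S$, $T$ and $N$ as in Theorem~\ref{thm:exist}.
\end{enumerate}
If $A$ is dominant, $(S,T)$ can be taken to be an $(s,\Gamma)$-pair for $A$ itself, with
$s=\Oh(\log^4n)$ and $\Gamma=\Oh(\log^2n)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Scaling.}
This step is skipped if $A$ is dominant. Normalize the largest diagonal entry of $M$ to
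$1$. Then $(M^{-1})_{vv}\ge1$, so $\|M\|$ and $\|M^{-1}\|$ both lie in $[1,\kappa]$. The
entries of $\bm r_0=M^{-1}\one$ lie in $[1,\sqrt n\kappa]$. For $t=n\kappa$, the matrix
$M+tI$ is dominant, and Lemma~\ref{lem:solver} gives a solver for it.

We now halve $t$ repeatedly. Since $(M+tI)\bm r_0\ge t\bm r_0$, the nonnegative matrix
$t(M+tI)^{-1}$ has norm at most $1$ with respect to $\max_v|f(v)|/r_0(v)$. The same holds
for its transpose, with the weight $M^{-\top}\one$. Thus \eqref{eq:shift} contracts by
$1/2$ for $t'=t/2$. Use it to find real vectors $\bm r$ and $\bm l$ such that the entries
of $(M+t'I)\bm r$ and $(M+t'I)^\top\bm l$ lie in $[1/2,3/2]$. Then
\[
\frac1{2(1+t')}\le r(v),\,l(v)\le\frac32\sqrt n\,\kappa .
\]
The matrix $\diag(\bm l)(M+t'I)\diag(\bm r)$ is dominant and has condition number
$(n\kappa)^{\Oh(1)}$. Lemma~\ref{lem:solver} gives a new solver for it, and hence for
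$M+t'I$. This solver does not call the previous one.

After $\Oh(\log(n\kappa))$ halvings, $t'\le1/(3\sqrt n\kappa)$. Then $M\bm r\ge0$ and
$M^\top\bm l\ge0$, so the matrix $A'$ of \eqref{eq:scale} is a dominant H-matrix. Both
$A'$ and its comparison matrix $M'$ have condition number $(n\kappa)^{\Oh(1)}$.
Lemma~\ref{lem:solver} applied to $A'$ proves (i).

\textbf{Step 2: Coarse levels.}
Run Algorithm~\ref{alg:S} for $A'$ and its adjoint, with coarse levels and
$J=\Theta(\log n)$. There are $\Oh(\log^9n)$ rounds. The matrices $A'_{U^cU^c}$ and
$M'_{U^cU^c}$ of a round are dominant, and their inverses have norm at most
$\|M'^{-1}\|$. Pad them to order $n$ with an identity block, and build solvers by
Lemma~\ref{lem:solver}, with fresh randomness in each round. By Lemma~\ref{lem:level},
the required accuracy \eqref{eq:xi} is $(n\kappa)^{-\Oh(1)}$.

For the analysis, replace each solver whose construction failed by an exact one.
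Theorem~\ref{thm:sample} applies to this modified process. For large $p$, it agrees with
the actual process except with probability $n^{-11}$. Define $S$ and $T$ by
\eqref{eq:unscale}. Each entry of $A$ contributes to at most $s^2$ entries of $N$. So $N$
has at most $s^2m$ nonzeros and is assembled within the stated cost.
\end{proof}

\section{Block-encoding and quantum implementation}\label{sec:BE}

\subsection{Block-encoding preliminaries}

A unitary is a block-encoding of a possibly rectangular matrix $X$, with normalization
$\alpha$ and error $\delta$, if $\alpha$ times a designated block of the unitary is
within $\delta$ of $X$. Normalizations multiply under products \cite{GSLW19}. We assume
that a classically written table can be read in superposition. The \emph{cost} of a
circuit is its number of table lookups and elementary gates.

The next lemma is a standard construction; compare \cite[Lemma~47]{GSLW19}.

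\begin{lemma}\label{lem:gram}
Let $X$ have at most $Q$ rows, columns and nonzeros. Suppose that its nonzero entries are
given as products $X_{ij}=\alpha_{ij}\beta_{ij}$, where
$\sum_j|\alpha_{ij}|^2\le\lambda_1$ for all $i$ and $\sum_i|\beta_{ij}|^2\le\lambda_2$
for all $j$. Then $X$ has an exact block-encoding with normalization
$\sqrt{\lambda_1\lambda_2}$. This unitary can be implemented to precision $\delta$ at
cost $\polylog(Q/\delta)$, from a table built in $Q\polylog(Q/\delta)$ operations.
\end{lemma}

\begin{proof}
Add a basis state $\ket\bot$ to the row and column registers. Choose
$\tau_j,\tau_i'\ge0$ so that the maps
\[
\ket j\mapsto\Bigl(\sum_i\frac{\beta_{ij}}{\sqrt{\lambda_2}}\ket i
+\tau_j\ket\bot\Bigr)\ket j,\qquad
\ket i\mapsto\ket i\Bigl(\sum_j\frac{\overline{\alpha_{ij}}}{\sqrt{\lambda_1}}\ket j
+\tau_i'\ket\bot\Bigr)
\]
are isometries. The first map followed by the adjoint of the second has the matrix
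$X/\sqrt{\lambda_1\lambda_2}$. Each superposition is prepared by controlled rotations
along a stored binary tree of partial sums, as in \cite{KP17}.
\end{proof}

We also use quantum singular value transformation \cite[Theorem~41]{GSLW19}. Suppose that
$N$ has an exact block-encoding with normalization $s$, and that its nonzero singular
values are at least $s/\Gamma$, where $\Gamma\ge2$. Then
$\Oh(\Gamma\log(\Gamma/\delta))$ calls to it and its inverse give a block-encoding of
$N^+$ with normalization $2\Gamma/s$ and error $\delta/s$.

\subsection{Block-encoding of $T^\dagger AS$ and of the inverse}

\begin{theorem}\label{thm:BE}
Let $A$ be an H-matrix with $m$ nonzeros. Let $\nu\ge\|M^{-1}\|$, $\kappa\ge\nu\|M\|$
and $\delta\in(0,1/2)$ be given. With high probability, $m\polylog(n\kappa/\delta)$
classical operations produce matrices $S$ and $T$ as in Theorem~\ref{thm:exist}, and a
table from which the following are implemented at cost $\polylog(n/\delta)$.
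\begin{enumerate}
\item[(i)] A block-encoding of $N=T^\dagger AS$ with normalization $s$ and error
$\delta s$, where $s\|N^+\|=\Oh(\log^2n)$.
\item[(ii)] A block-encoding of $A^{-1}$ with normalization $\Oh(\nu\log^2n)$ and error
$\delta\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Choice of the scaling.}
The map
\[
(\bm r,\bm l)\mapsto\frac1{2\nu}\bigl(M^{-1}(\bm l+\one),\,M^{-\top}(\bm r+\one)\bigr)
\]
preserves nonnegativity and contracts by $1/2$. Its fixed point has entries in
$[1/(2\kappa),\sqrt{2n}]$, and satisfies $2\nu M\bm r=\bm l+\one$ and
$2\nu M^\top\bm l=\bm r+\one$. We approximate it to accuracy $(n\kappa)^{-\Oh(1)}$ with
the solver for $M$ from Theorem~\ref{thm:fast}. This gives positive vectors with
\begin{equation}\label{eq:good}
2\nu M\bm r\ge\bm l,\qquad2\nu M^\top\bm l\ge\bm r .
\end{equation}
Use them in \eqref{eq:scale}. Compute an $(s,\Gamma)$-pair $(S',T')$ for $A'$ by
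Theorem~\ref{thm:fast}, and define $S$ and $T$ by \eqref{eq:unscale}.

\textbf{Step 2: The preconditioned matrix.}
Take for $|\alpha_{ij}|^2$ and $|\beta_{ij}|^2$ the summands in \eqref{eq:schur}, written
for $A'$, $S'$ and $T'$, and put the phase of $N_{ij}$ into $\beta_{ij}$.
Lemma~\ref{lem:gram} applies with $\lambda_1=\lambda_2=s$. This proves (i).

\textbf{Step 3: The inverse.}
By \eqref{eq:kato} and \eqref{eq:good}, every column $\bm\varphi$ of $S'$ satisfies
\[
\|A'\bm\varphi\|_1\ge\one^\top M'|\bm\varphi|\ge\frac1{2\nu}\sum_vr(v)^2|\varphi(v)| .
\]
Split the entry $r(v)\varphi(v)$ of $S$ into two factors whose squared moduli are
$|\varphi(v)|\,\|A'\bm\varphi\|_1$ and $r(v)^2|\varphi(v)|/\|A'\bm\varphi\|_1$.
Lemma~\ref{lem:gram} applies with $\lambda_1=s$ and $\lambda_2=2\nu$, so it encodes $S$
with normalization $\sqrt{2s\nu}$. The same argument applies to $T$. The product
$SN^+T^\dagger=A^{-1}$ is therefore encoded with normalization
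$2s\nu\cdot2\Gamma/s=4\nu\Gamma$. The errors of the individual circuits add, so it is
enough to implement each to precision $(\delta/n)^{\Oh(1)}$.
\end{proof}

\begin{remark}
An exact block-encoding of $A^{-1}$ has normalization at least $\|A^{-1}\|$. For an
M-matrix and $\nu=\Oh(\|A^{-1}\|)$, the normalization in (ii) is thus within
$\Oh(\log^2n)$ of the best possible.
\end{remark}

\subsection{Complexity of computing a linear quantity}

As in \cite{JLMY25}, we assume controlled unitaries that prepare the normalized
preconditioned data $T^\dagger\bm b$ and $S^\dagger\bm c$, and we assume that the norms
of these vectors are known. If $\bm b$ and $\bm c$ have $k$ nonzeros, as for point
sources and sensors, these vectors have at most $ks$ nonzeros. The unitaries can then be
built directly from the rows of $T$ and $S$.

\begin{theorem}\label{thm:quantity}
Let $A$ be a dominant H-matrix, and let $(S,T)$ be the $(s,\Gamma)$-pair for $A$ from
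Theorem~\ref{thm:fast}. Let $A\bm x=\bm b$, $A^\dagger\tilde{\bm x}=\bm c$ and
$\varepsilon\in(0,1/2)$. With probability at least $2/3$, a quantum algorithm estimates
$\bm c^\dagger\bm x$ with additive error at most
\begin{equation}\label{eq:tol}
\varepsilon\,\bigl(\|\bm b\|_1\|\bm x\|_\infty\|\bm c\|_1
\|\tilde{\bm x}\|_\infty\bigr)^{1/2}.
\end{equation}
It makes $\Oh(\varepsilon^{-1}\log^2n)$ calls to the state preparations and
$\Oh\bigl(\varepsilon^{-1}\log^4n\,\log(\varepsilon^{-1}\log 2n)\bigr)$ calls to the
block-encoding of $N$, counting inverses. With the table of Lemma~\ref{lem:gram}, each of
the latter calls has cost $\polylog(n/\varepsilon)$.
\end{theorem}

\begin{proof}
By \eqref{eq:pinv}, $\bm c^\dagger\bm x=(S^\dagger\bm c)^\dagger N^+(T^\dagger\bm b)$.
Encode $N$ as in Step~2 of the previous proof. Then encode $N^+$ with normalization
$2\Gamma/s$ and error $\varepsilon/(2s)$. Hadamard tests and amplitude estimation
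\cite{BHMT02} give the matrix element of this unitary between the two prepared states, to
within $\varepsilon/(4\Gamma)$, with $\Oh(\Gamma/\varepsilon)$ calls. Since
$\Gamma=\Oh(\log^2n)$, the numbers of calls are as stated. The error in
$\bm c^\dagger\bm x$ is at most $\varepsilon\|S^\dagger\bm c\|\|T^\dagger\bm b\|/s$.

For a column $\bm\varphi$ of $S$, we have
$\bm\varphi^\dagger\bm c=(A\bm\varphi)^\dagger\tilde{\bm x}$. Therefore
\[
\|S^\dagger\bm c\|^2
\le\sum_{\bm\varphi}\bigl(|\bm\varphi|^\top|\bm c|\bigr)\,
\|A\bm\varphi\|_1\|\tilde{\bm x}\|_\infty
\le s\,\|\bm c\|_1\|\tilde{\bm x}\|_\infty .
\]
In the same way, $\|T^\dagger\bm b\|^2\le s\|\bm b\|_1\|\bm x\|_\infty$. This gives
\eqref{eq:tol}.
\end{proof}

\begin{remark}
Take the scheme of Remark~\ref{rem:pde} in the unit cube, with divergence-free fluxes,
real $\sigma\ge0$ and zero boundary data. Let $b(v)=h^df(v)$ and $c(v)=h^dg(v)$. The four
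norms in \eqref{eq:tol} are then the discrete $L^1$ norms of $f$ and $g$ and the maximum
norms of the primal and adjoint solutions. Since $\log n\le d\log(1/h)$, the query
complexity after the setup is
$\mathrm{poly}(d)\,\varepsilon^{-1}\polylog(h^{-1}\varepsilon^{-1})$, for every diffusion
coefficient and every such flow. This has the same form as the bound stated in
\cite{JLMY25} for the Poisson equation.
\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that a factored multilevel preconditioner requires neither symmetry nor a
grid. Every complex H-matrix is brought to condition number $\Oh(\log^2n)$ by two factors
with $\Oh(\log^4n)$ nonzeros per row. Given a bound on the condition number of the
comparison matrix, the factors are computed with nearly linearly many arithmetic
operations. The construction is also a solver for this class. The Schur weights that
bound the preconditioned matrix give its block-encoding as well, once the output of the
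setup is stored in QRAM.

We do not know whether the condition number can be made independent of $n$ for all
non-Hermitian H-matrices while the rows remain polylogarithmically sparse. The behavior
of the construction in floating-point arithmetic has not been analyzed. It would also be
useful to find structured flows for which $S$ and $T$ have short descriptions, so that
the table can be replaced by a circuit.

\end{document}
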